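# Stab-SGD Revisited: A Short Proof of the Convex Rate by Telescoping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robin, Bakong and Scaman state a last-iterate rate $\mathcal O(T^{-1}+\sigma^{2/3}T^{-1/3})$ on smooth convex losses for stochastic gradient descent whose step-size is scaled by the stability ratio. Their proof derives a nonlinear recursion for the expected loss and solves it by Kurdyka-Łojasiewicz integration. We show that the textbook telescoping proof for gradient descent is enough, once it is given one pointwise inequality, which follows from $x^2(1-x)\le 4/27$. The hypotheses are unchanged, the leading constant drops from $2/3$ to $16/27$, and the error bound is explicit in $T$. The argument also recovers a factor of two that the original theorem claims but its proof does not deliver.

&nbsp;

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be a $\beta$-smooth loss, minimized by steps $\theta_{t+1}=\theta_t-\eta_tG_{t+1}$ along unbiased gradient estimates. The Stab-SGD algorithm of Robin et al. [2025] sets $\beta\eta_t$ equal to the *stability ratio* of $G_{t+1}$, which is the squared norm of its mean divided by its second moment. Given this ratio, the algorithm needs neither a horizon nor a bound on the noise.

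These step-sizes are random, correlated with the loss, and can be arbitrarily small. The usual analysis of gradient descent needs a lower bound on the step-size, so it does not apply directly. We supply a substitute for that lower bound.

**Related works.** The only earlier proof of the convex rate that we know is the original one [Robin et al., 2025, Thm 1 and App. A.1]. It shows that $\psi(u)=u^2/(\sigma^2+(1+\alpha)u)$ is increasing and convex, and bounds the expected decrease of the loss through $\psi$ by Jensen's inequality. It then establishes a Łojasiewicz inequality in expectation, and integrates the resulting recursion with a desingularizing function. Related moment ratios set the learning rate in Schaul et al. [2013], Johnson et al. [2020] and Horváth et al. [2022]. Last-iterate bounds for SGD, from Bach and Moulines [2011] to Liu and Zhou [2023] and Grimmer and Shen [2026], concern step-sizes fixed in advance and do not cover Stab-SGD.

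Our proof borrows three ideas from deterministic optimization. The first is to telescope squared distances and conclude by monotonicity of the loss, as in Beck and Teboulle [2009, Thm 3.1]. The second is to accept an additive slack in exchange for an effective smoothness constant, as in Devolder et al. [2014] and Nesterov [2015]. The third is to treat small and large gradients separately, as in the analysis of clipping [Koloskova et al., 2023; Gorbunov et al., 2024, Sec. 3].

**Contributions.** We present in Sec. 1 a pointwise inequality that replaces the function $\psi$, the nonlinear recursion and its integration. Sec. 2 fixes the setting, and Sec. 3 states the convex rate, which is proved from first principles in Appendix A.1. For completeness, we also give short derivations of the two companion rates of Robin et al. [2025], for strongly convex and non-convex losses, with their original constants.

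## 1 Step-size floor: paying for small gradients with a slack

Let $\mathcal L$ be convex with minimizer $\theta^\star$, and write $f_t=\mathcal L(\theta_t)-\mathcal L(\theta^\star)$ and $R_t=\|\theta_t-\theta^\star\|$. As in deterministic gradient descent, a step of Stab-SGD decreases $R_t^2$ by at least $2\eta_tf_t$, here in conditional expectation. Thus $\sum_t\mathbb E[\eta_tf_t]$ is bounded, and a floor $\eta_t\ge1/K$ would give the rate $\mathcal O(K/T)$.

Under additive noise there is no such floor. However, the step-size is small only where the gradient is small, and there convexity already bounds the loss, since $f_t\le\|\nabla\mathcal L(\theta_t)\|R_t$. Lemma A.2 combines the two situations: for every $s>0$,

$$f_t\;\le\;K_s\,\eta_tf_t+sR_t,\qquad K_s=\beta\Big(1+\alpha+\frac{4\sigma^2}{27s^2}\Big),\tag{$\star$}$$

where $\alpha$ and $\sigma$ are the noise parameters of Assumption 1. The coefficients are deterministic, so it only remains to take expectations and sum over $t$. The slack $s$ is a parameter of the proof alone, and may be tuned to the noise level and the horizon.

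## 2 Stab-SGD: setting and notation

Fix a probability space with a filtration $(\mathcal F_t)_{t\in\mathbb N}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Norms are Euclidean. The loss is $\beta$-smooth if its gradient is $\beta$-Lipschitz, which implies

$$\mathcal L(y)\le\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac\beta2\|y-x\|^2\qquad\text{for all }x,y\in\mathbb R^d.$$

**Definition 1** (Stab-SGD iterates, after Robin et al. [2025]). Adapted sequences $(\theta_t,G_t,\eta_t)_{t\in\mathbb N}$ are Stab-SGD iterates if, for all $t$,

$$\theta_{t+1}=\theta_t-\eta_tG_{t+1},\qquad\mathbb E_t[G_{t+1}]=\nabla\mathcal L(\theta_t),\qquad\eta_t=\frac1\beta\,\frac{\|\nabla\mathcal L(\theta_t)\|^2}{\mathbb E_t\|G_{t+1}\|^2}.$$

Where the denominator vanishes, the iterate does not move and $\eta_t$ may take any value in $[0,1/\beta]$.

Throughout, we write

$$\mathcal L^\star=\inf\mathcal L,\qquad g_t=\nabla\mathcal L(\theta_t),\qquad f_t=\mathcal L(\theta_t)-\mathcal L^\star,\qquad\Delta_t=\mathbb E[f_t].$$

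The starting point may be random. We take $\Delta_0$, and $D_0$ in Theorem 1, to be finite, since the bounds are otherwise void.

## 3 Convergence analysis

The convex rate comes from summing $(\star)$ against two standard one-step inequalities. The other two rates use the first of these inequalities together with Cauchy-Schwarz.

### 3.1 Statements under affine variance

**Assumption 1** (Exact ratios and affine variance). There are constants $\beta>0$ and $\alpha,\sigma\ge0$ such that:

- $\mathcal L$ is differentiable and $\beta$-smooth;
- $(\theta_t,G_t,\eta_t)_t$ are Stab-SGD iterates (Definition 1);
- $\mathbb E_t\|G_{t+1}-g_t\|^2\le\alpha\|g_t\|^2+\sigma^2$ for all $t$.

Theorem 1 is proved in Appendix A.1, and Theorems 2 and 3 in Appendix A.2.

**Theorem 1** (Convex rate). *Under Assumption 1, let $\mathcal L$ be convex with a minimizer $\theta^\star$, and let $D_0^2=\mathbb E\|\theta_0-\theta^\star\|^2$. For every $\varepsilon>0$ and $T\in\mathbb N$,*

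$$T+1\;\ge\;\frac{16}{27}\,\frac{\beta D_0^4\sigma^2}{\varepsilon^3}+(1+\alpha)\frac{\beta D_0^2}{\varepsilon}\qquad\Longrightarrow\qquad\Delta_T\le\varepsilon.$$

*Moreover, for every $T\in\mathbb N$,*

$$\Delta_T\;\le\;\frac{(1+\alpha)\beta D_0^2}{2(T+1)}+\left(\frac{\beta D_0^4\sigma^2}{2(T+1)}\right)^{1/3}.$$

**Theorem 2** (Strongly convex rate). *Under Assumption 1, let $\mathcal L$ be $\mu$-strongly convex. For every $\varepsilon>0$ and $T\in\mathbb N$,*

$$T\;\ge\;\frac{\beta\sigma^2}{2\mu^2\varepsilon}+(1+\alpha)\frac\beta\mu\log\frac{\Delta_0}{\varepsilon}\qquad\Longrightarrow\qquad\Delta_T\le\varepsilon.$$

**Theorem 3** (Rate without convexity). *Under Assumption 1, for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\;\le\;(1+\alpha)\frac{2\beta\Delta_0}{T}+\sqrt{\frac{2\beta\Delta_0\sigma^2}{T}}.$$

### 3.2 Comparison with the original analysis

Robin et al. [2025, Thm 1] assert that $\Delta_{T+1}\le\varepsilon$ once $T\ge\frac23\beta D_0^4\sigma^2\varepsilon^{-3}+(1+\alpha)\beta D_0^2\varepsilon^{-1}$. Since $16/27<2/3$, this follows from Theorem 1 applied at time $T+1$. Their Theorem 2 follows from ours in the same way, and Theorem 3 is their statement unchanged.

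The two proofs of the convex rate both start from a decrease of the loss and a bound on the distance to the optimum (their Lemmas A.1 and A.6). The original uses only that the mean squared distance does not grow, whereas we keep the amount by which it falls. Inequality $(\star)$ and one sum then take the place of their Lemmas A.2, A.4 and A.5 and their Corollary A.1. The explicit bound in $T$ also needs no formula for the roots of a cubic.

**Note on constants.** The proof of Robin et al. [2025, Cor. A.1] integrates the term $-(1+\alpha)C/u^2$ to $(1+\alpha)C/(2u)$, where it should be $(1+\alpha)C/u$. Once corrected, that argument gives $2(1+\alpha)\beta D_0^2/\varepsilon$ as the second term of the threshold. Theorem 1 shows that their statement nevertheless holds as printed.

**Conclusion.** On convex losses, Stab-SGD obeys the classical bound for gradient descent with constant step $1/K_s$, up to an additive error $sD_0$. It does so for all $s>0$ at once, which accounts for its adaptivity to both the noise and the horizon. Like the original theorems, our results assume exact stability ratios and do not cover ratios estimated from samples.

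## References

F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems*, 2011.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

E. Gorbunov, N. Tupitsa, S. Choudhury, A. Aliev, P. Richtárik, S. Horváth, and M. Takáč. Methods for convex $(L_0,L_1)$-smooth optimization: Clipping, acceleration, and adaptivity. arXiv:2409.14989, 2024.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

S. Horváth, K. Mishchenko, and P. Richtárik. Adaptive learning rates for faster stochastic gradient methods. arXiv:2208.05287, 2022.

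T. B. Johnson, P. Agrawal, H. Gu, and C. Guestrin. AdaScale SGD: A user-friendly algorithm for distributed training. In *International Conference on Machine Learning*, 2020.

A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. arXiv:2305.01588, 2023.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, 2023.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152:381–404, 2015.

D. A. R. Robin, K. Bakong, and K. Scaman. Stab-SGD: Noise-adaptivity in smooth optimization with stability ratios. In *Advances in Neural Information Processing Systems*, 2025.

T. Schaul, S. Zhang, and Y. LeCun. No more pesky learning rates. In *International Conference on Machine Learning*, 2013.

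## A Appendix

Assumption 1 is in force, and $c=1+\alpha$. The definition of $\eta_t$ and the bound $\mathbb E_t\|G_{t+1}\|^2\le c\|g_t\|^2+\sigma^2$ give

$$\|g_t\|^2\;=\;\beta\eta_t\,\mathbb E_t\|G_{t+1}\|^2\;\le\;\beta\eta_t\big(c\|g_t\|^2+\sigma^2\big).\tag{1}$$

Statements involving $R_t=\|\theta_t-\theta^\star\|$ assume that $\mathcal L$ is convex with minimizer $\theta^\star$. All expectations below are finite by induction on $t$, because $\eta_t\le1/\beta$ and, by smoothness, $\|g_t\|^2\le2\beta f_t$.

### A.1 Convex rate by telescoping

**Lemma A.1** (One step). *For all $t$,*

$$\mathbb E_t[f_{t+1}]\le f_t-\tfrac12\eta_t\|g_t\|^2,\tag{2}$$

$$\mathbb E_t[R_{t+1}^2]\le R_t^2-2\eta_tf_t.\tag{3}$$

*Proof.* By the equality in (1), the step $\eta_tG_{t+1}$ has conditional mean $\eta_tg_t$ and conditional second moment $\eta_t\|g_t\|^2/\beta$. Smoothness thus gives $\mathbb E_t[f_{t+1}]\le f_t-\eta_t\|g_t\|^2+\frac12\eta_t\|g_t\|^2$, which is (2). Expanding the square gives

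$$\mathbb E_t[R_{t+1}^2]=R_t^2-2\eta_t\Big(\langle g_t,\theta_t-\theta^\star\rangle-\frac{\|g_t\|^2}{2\beta}\Big).$$

The bracket is at least $f_t$. This classical fact [Nesterov, 2004, Thm 2.1.5] is a rearrangement of the convexity and smoothness bounds at $z=\theta^\star+g_t/\beta$:

$$\mathcal L(\theta_t)+\langle g_t,z-\theta_t\rangle\;\le\;\mathcal L(z)\;\le\;\mathcal L^\star+\frac{\|g_t\|^2}{2\beta}.\qquad\square$$

**Lemma A.2** (Floor with slack). *Let $s>0$ and $K_s=\beta\big(c+\frac{4\sigma^2}{27s^2}\big)$. Then $f_t\le K_s\eta_tf_t+sR_t$ for all $t$.*

*Proof.* Convexity gives $f_t\le\|g_t\|R_t$, which settles the case $\|g_t\|\le s$. Otherwise, let $x=s/\|g_t\|\in(0,1)$, so that $xf_t\le sR_t$. Multiplying (1) by $(1-x)/\|g_t\|^2$ gives

$$1-x\;\le\;\beta\eta_t\Big(c\,(1-x)+\frac{\sigma^2}{s^2}\,x^2(1-x)\Big)\;\le\;K_s\eta_t,$$

since the maximum of $x^2(1-x)$ on $[0,1]$ is $4/27$, at $x=2/3$. Hence $f_t=(1-x)f_t+xf_t\le K_s\eta_tf_t+sR_t$. $\square$

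*Proof of Theorem 1.* By (2), $\Delta_t$ is non-increasing. By (3), $\mathbb E[R_t]\le\mathbb E[R_t^2]^{1/2}\le D_0$ and $\sum_t\mathbb E[\eta_tf_t]\le D_0^2/2$. Taking expectations in Lemma A.2 and averaging over $t=0,\dots,T$ therefore gives

$$\Delta_T\;\le\;\frac1{T+1}\sum_{t=0}^T\Delta_t\;\le\;\frac{K_sD_0^2}{2(T+1)}+sD_0.\tag{4}$$

If $D_0=0$ we are done. Otherwise, take $s=\varepsilon/(2D_0)$. The hypothesis on $T$ then reads $T+1\ge K_sD_0^2/\varepsilon$, so each of the two terms in (4) is at most $\varepsilon/2$. This proves the first claim.

For the explicit bound, let $a^3=\beta D_0^4\sigma^2/(2(T+1))$ and take $s=2a/(3D_0)$, or let $s\to0$ if $\sigma=0$. The right side of (4) becomes $\frac{c\beta D_0^2}{2(T+1)}+\frac a3+\frac{2a}3$. $\square$

### A.2 Companion rates by Cauchy-Schwarz

This part is not needed for Theorem 1, and stays closer to Robin et al. [2025]. Inequality (6) below is their Lemma A.4, obtained here without studying $\psi$. The quantity telescoped after it is the potential of their Corollary A.2.

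Multiplying (1) by $\|g_t\|^2$ and taking square roots gives

$$\|g_t\|^2\le\sqrt{\beta\eta_t\|g_t\|^2}\;\sqrt{c\|g_t\|^2+\sigma^2}.\tag{5}$$

Write $U_t=\mathbb E\|g_t\|^2$. By (2), $\mathbb E[\eta_t\|g_t\|^2]\le2(\Delta_t-\Delta_{t+1})$, and in particular $\Delta_t$ is non-increasing.

*Proof of Theorem 2.* Taking expectations in (5) and applying Cauchy-Schwarz gives

$$U_t^2\le2\beta(\Delta_t-\Delta_{t+1})(cU_t+\sigma^2).\tag{6}$$

Strong convexity gives $f_t\le\|g_t\|R_t-\frac\mu2R_t^2\le\|g_t\|^2/(2\mu)$, so $U_t\ge2\mu\Delta_t$. Suppose that $\Delta_T>\varepsilon$. For $t<T$, dividing (6) by $U_t^2>0$ yields

$$1\le(\Delta_t-\Delta_{t+1})\Big(\frac{c\beta}{\mu\Delta_t}+\frac{\beta\sigma^2}{2\mu^2\Delta_t^2}\Big)\le\frac{c\beta}{\mu}\log\frac{\Delta_t}{\Delta_{t+1}}+\frac{\beta\sigma^2}{2\mu^2}\Big(\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\Big),$$

where the second inequality uses $1-y\le\log(1/y)$ and $\Delta_{t+1}\le\Delta_t$. Summing over $t<T$ and using $\Delta_T>\varepsilon$ gives $T<\frac{c\beta}\mu\log\frac{\Delta_0}\varepsilon+\frac{\beta\sigma^2}{2\mu^2\varepsilon}$, which contradicts the hypothesis. $\square$

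*Proof of Theorem 3.* Let $V=\frac1T\sum_{t<T}U_t$ and $b=2\beta\Delta_0/T$, so that $\frac1T\sum_{t<T}\mathbb E[\beta\eta_t\|g_t\|^2]\le b$. Average (5) over both the randomness and $t<T$. Cauchy-Schwarz gives $V^2\le b\,(cV+\sigma^2)$. Either $V\le cb$, or $(V-cb)^2\le V(V-cb)\le b\sigma^2$. In both cases $V\le cb+\sigma\sqrt b$. $\square$
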